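# A Partial Converse to the Polyhedral Formula for the Lower Second Order Epi-derivative of a Composite Function

Claude

*Autonomous unpublished manuscript*

For polyhedral \(g\), the lower second order epi-derivative of \(g(F(x))\) is given by a multiplier formula with no curvature term. We show that if a continuous convex function \(g\) on a Banach space obeys this formula at all points and for all smooth \(F\), then every nonempty open set contains a piece of a hyperplane on which \(g\) is affine. For a finite convex function on \(\mathbb R^n\), \(n\ge2\), having no such pieces, the points at which the formula fails for some \(F\) form a set of Hausdorff dimension at least \(n-2\) and packing dimension at least \(n-1\). A single strictly convex function attains both bounds.

## 1. INTRODUCTION

Let \(g\) be a finite continuous convex function on a Banach space \(Y\). We deal with compositions
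\[
f(x)=g(F(x)),
\]
in which \(F\) acts from a Banach space \(X\), is \(C^1\) near \(\bar x\), and has a second Fréchet derivative at \(\bar x\). The notation is that of Ioffe [8]:
\[
\bar y=F(\bar x),\qquad A=F'(\bar x),\qquad w(h)=\tfrac12F''(\bar x)(h,h),
\]
\[
\Omega(x^*)=\{y^*\in\partial g(\bar y):A^*y^*=x^*\},\qquad
K(x^*)=\{h:g'(\bar y;Ah)\le\langle x^*,h\rangle\},
\]
\[
f''_-(\bar x,x^*;h)=\liminf_{t\to+0,\ h'\to h}t^{-2}\bigl[f(\bar x+th')-f(\bar x)-t\langle x^*,h'\rangle\bigr].
\]
According to [8, Corollary 5] (see Rockafellar [14] for finite dimensions), a polyhedral \(g\) satisfies
\[
f''_-(\bar x,x^*;h)=\max_{y^*\in\Omega(x^*)}\langle y^*,w(h)\rangle
\quad\text{if }\Omega(x^*)\ne\emptyset,\ h\in K(x^*).\tag{1.1}
\]
We call (1.1) the *polyhedral formula*. It is the reason why second order conditions in nonlinear programming involve only the Hessian of the Lagrangian. For other \(g\) the left side may be larger, which is the envelope-like effect of Kawasaki [9].

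Our question is how far (1.1) can be extended beyond polyhedral functions. Denote by \(E(g)\) the set of \(\bar y\in Y\) at which (1.1) fails for some choice of \(X,F,\bar x,x^*,h\) with \(F(\bar x)=\bar y\). The argument of [8, Corollary 1] describes this set in terms of \(g\) alone. Put
\[
r(y,u,t)=g(y+tu)-g(y)-tg'(y;u),\qquad
\kappa(y,u)=\liminf_{t\to+0}t^{-2}r(y,u,t).
\]

**Proposition 1.** *\(E(g)=\{y:\kappa(y,u)>0\text{ for some }u\in Y\}\).*

If \(g\) is differentiable on an open convex set which misses \(E(g)\), it is easily seen to be affine there. The difficulty lies with functions whose corners are dense. Since \(\kappa\) is measured from the tangent half-line, it ignores a corner at \(y\). Since it is a lower limit, it may also ignore corners accumulating at \(y\). In one variable all the convexity of a function can be hidden in this way: there are strictly convex \(g\) with \(E(g)=\emptyset\). We prove that this is impossible in two or more variables, and in \(\mathbb R^n\) we find the least possible Hausdorff and packing dimensions of \(E(g)\) for strictly convex \(g\).

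Earlier work has mostly been concerned with computing the curvature term, or with sufficient conditions for it to vanish, such as polyhedricity [3–5, 13]. Two results are closest to ours. Klee [11] proved that a closed convex set in \(\mathbb R^n\) is locally polyhedral if all its cones of feasible directions are closed. His hypothesis corresponds to \(r(y,u,t)\) being zero for all small \(t\), whereas ours only makes it \(o(t^2)\) along some sequence. Wachsmuth [15, Section 5.2] gave a polyhedric set in \(\mathbb R^3\) for which the necessary condition without curvature term fails once a linear constraint is added. Points of exceptional curvature have also been found on Baire-typical convex surfaces [1, 16], but those surfaces are smooth. We know of no earlier structure theorem, or lower bound for the size of \(E(g)\), that applies to functions with dense corners.

The main theorem and its first consequences are stated in Section 2. It is proved in Section 3, where Baire's theorem is combined with the rising sun argument of F. Riesz. The proof was suggested by Khintchine's construction of singular vectors [10], which likewise needs two variables. Section 4 gives the dimension bounds and shows that they are attained. In Section 5 we construct a function with \(E(g)=\emptyset\) which is strictly convex except along countably many hyperplanes, so that pieces of hyperplanes in the main theorem cannot be replaced by open sets.

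## 2. THE MAIN THEOREM: STATEMENT AND COROLLARIES

A *corner* of \(g\) is a point at which it is not Gâteaux differentiable. A *plate* of \(g\) is a nonempty convex relatively open subset of a closed affine hyperplane on which \(g\) is affine. A *Lipschitz hypersurface* is a set
\[
\{y_0+x+\gamma(x)u_0:x\in B\},
\]
where \(B\) is an open ball in a closed subspace \(H\) of codimension one, \(u_0\notin H\), and \(\gamma\) is a Lipschitz function. We write \(\mathcal H^s\) for Hausdorff measure.

**THEOREM 1.** *Let \(g\) be a continuous convex function on a Banach space \(Y\), \(\dim Y\ge2\), and let \(U\subset Y\) be nonempty, open and convex. Assume one of the following:*

(A1) *\(E(g)\cap U=\emptyset\);*

(A2) *\(\dim Y=2\), and \(E(g)\cap U\) is covered by countably many closed \(\mathcal H^1\)-null sets.*

*Then*

(a) *either \(g\) is affine on \(U\),*

(b) *or \(U\) contains a Lipschitz hypersurface which consists of corners of \(g\) and on whose convex hull \(g\) is affine.*

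*In both cases \(U\) contains a plate of \(g\).*

A convex function which is Lipschitz on a ball extends from it to a Lipschitz convex function on \(Y\). So the theorem also applies locally to extended real-valued convex functions, near any point at which they are finite and continuous.

**Corollary 1.** *If \(\dim Y\ge2\) and \(g\) is continuous and strictly convex, then \(E(g)\) is dense in \(Y\).*

**Corollary 2.** *Let \(g_1,g_2\) be continuous convex functions on Banach spaces \(Y_1,Y_2\), neither of which is affine on any nonempty open set. Then \(E(g)\) is dense in \(Y_1\times Y_2\) for \(g(y_1,y_2)=g_1(y_1)+g_2(y_2)\).*

**Proof.** Each \(g_i\) is affine on the projection of any plate of \(g\), and at least one of the two projections is open. So \(g\) has no plates. ∎

Here both \(E(g_1)\) and \(E(g_2)\) may be empty (see the remark after Theorem 3). Thus the class of functions obeying (1.1) is not closed under addition.

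The meaning of these results for optimality conditions is seen from the following problem, in which \(0<c<\kappa(y,u)\):
\[
\text{minimize } g(y+su)-sg'(y;u)-cs^2\quad\text{subject to } s\ge0.
\]
Zero is a strict local minimum and the positive direction is critical. Yet the second derivative of the Lagrangian is \(-2c\) for every choice of multipliers.

Theorem 1 gives only a necessary condition for (1.1). The Euclidean norm in the plane has plates in every nonempty open set, but \(E(g)=\mathbb R^2\setminus\{0\}\).

**Proof of Proposition 1.** Take \(F(s)=\bar y+su\), \(\bar x=0\), \(x^*=g'(\bar y;u)\) and \(h=1\). Then \(\Omega(x^*)\ne\emptyset\), \(h\in K(x^*)\), and (1.1) reads \(\kappa(\bar y,u)=0\).

Conversely, let \(\kappa(\bar y,\cdot)=0\), and let \(F,x^*,h\) be as in (1.1). The inequality \(\ge\) follows from the subgradient inequality. For the other one, note that \(g'(\bar y;Ah)=\langle x^*,h\rangle\). Fix \(z\in X\) and put \(b=w(h)+Az\). Since \(g\) is convex and locally Lipschitz,
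\[
\begin{aligned}
f(\bar x+th+t^2z)&\le\tfrac12g(\bar y+2tAh)+\tfrac12g(\bar y+2t^2b)+o(t^2)\\
&=f(\bar x)+t\langle x^*,h\rangle+\tfrac12r(\bar y,Ah,2t)+t^2g'(\bar y;b)+o(t^2).
\end{aligned}
\]
Hence
\[
f''_-(\bar x,x^*;h)\le\max_{y^*\in\partial g(\bar y)}\bigl[\langle y^*,w(h)\rangle+\langle A^*y^*-x^*,z\rangle\bigr].
\]
As \(\partial g(\bar y)\) is weak\(^*\) compact, the minimax theorem shows that the infimum of the right side over \(z\) is the maximum in (1.1). ∎

## 3. PROOF OF THE THEOREM

Write \(d^+(y,u)=g'(y;u)\) and \(d^-(y,u)=-g'(y;-u)\) for the right and left slopes. Both are continuous in \(u\). As functions of \((y,u)\), \(d^+\) is u.s.c. and \(d^-\) is l.s.c. Moreover,
\[
d^-(y,u)\le d^+(y,u)\le d^-(y+tu,u),\qquad t>0.\tag{3.1}
\]
For \(c>0\) and \(y\notin E(g)\) we have the implication
\[
d^+(y+tu,u)\ge d^-(y,u)+ct\ \text{ for all small }t>0
\quad\Longrightarrow\quad d^-(y,u)<d^+(y,u).\tag{3.2}
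\]
Indeed, if the two slopes at \(y\) were equal, integration would give \(r(y,u,t)\ge ct^2/2\).

Under either assumption of the theorem, \(E(g)\cap U\subset N=\bigcup_jN_j\), where the \(N_j\) are closed, and are empty in case (A1) and \(\mathcal H^1\)-null in case (A2). Call a pair \((y,u)\) *free* if \(u\ne0\) and the line \(y+\mathbb Ru\) misses \(N\). Free pairs are dense in \(Y\times Y\): in case (A2), every projection of \(N\) onto a line has measure zero.

The main step is to find a place where all nearby lines have a corner of definite size, with bounded curvature just before it.

**Basic Lemma.** *Under the assumptions of Theorem 1, suppose \(g\) is not affine on \(U\). Then there are open balls \(V\subset U\) and \(W\subset Y\), with centers \(y_0\) and \(u_0\ne0\), and numbers \(\alpha<\lambda<\beta\), \(c>0\), \(\rho>0\), with the following property. The condition*
\[
d^-(z,u)\le\lambda\le d^+(z,u)\tag{3.3}
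\]
*holds at \((y_0,u_0)\), and every \((z,u)\in V\times W\) at which it holds satisfies*
\[
d^-(z,u)\le\alpha,\qquad d^+(z,u)\ge\beta,\tag{3.4}
\]
\[
r(z,-u,t)\le ct^2\quad\text{for }0\le t\le\rho.\tag{3.5}
\]

**Proof.** 1. There is a segment \([y,y+u]\subset U\) on which \(g\) is not affine. After a small perturbation we may assume that \((y,u)\) is free. Suppose that \(d^-(\cdot,u)=d^+(\cdot,u)\) throughout the segment. Then \(d^+(y+su,u)\) is continuous on \([0,1]\) and larger at \(1\) than at \(0\). For small \(c'>0\), the function \(d^+(y+su,u)-c's\) therefore attains its minimum at some \(s<1\), contrary to (3.2).

So the slope has a positive jump at some point of the segment. Let \(c\) be half of that jump. By (3.1), the set
\[
S_0=\Bigl\{(y,u)\in U\times Y:\ \inf_{0<t\le1}\bigl[d^-(y+tu,u)-ct\bigr]>d^-(y,u)\Bigr\}
\]
is nonempty. Let \(S\) be its closure relative to \(U\times Y\). This is a Baire space. By semicontinuity,
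\[
d^+(y+tu,u)\ge d^-(y,u)+ct\quad\text{for }(y,u)\in S,\ 0<t\le1.\tag{3.6}
\]
In particular, \(u\ne0\) on \(S\).

2. Let \((y_0,u_0)\in S_0\), and let \(\rho\in(0,1)\) satisfy \([y_0-\rho u_0,y_0+\rho u_0]\subset U\). We claim that for every free pair \((y,u)\) close enough to \((y_0,u_0)\) there is an \(s^*\in[-\rho,\rho]\) such that
\[
(y+s^*u,u)\in S_0,\qquad \psi(s^*)\le\psi(s)\ \text{ for }-\rho\le s\le0,\tag{3.7}
\]
where \(\psi(s)=d^-(y+su,u)-cs\).

Put \(a=d^-(y_0,u_0)\), and let \(\psi_0\) be the function \(\psi\) of the pair \((y_0,u_0)\). There is a \(\mu>0\) with \(\psi_0\ge a+\mu\) on \((0,1]\). Choose \(\delta\in(0,\rho]\) with \(c\delta<\mu/2\). By (3.1),
\[
d^+(y_0-\delta u_0,u_0)+c\delta<a+\mu/2<a+\mu-c\delta\le\psi_0(s)
\quad\text{for }\delta\le s\le1+\delta.
\]
Semicontinuity and compactness give, for all \((y,u)\) near \((y_0,u_0)\),
\[
\psi(-\delta)<a+\mu/2<\psi(s)\quad\text{for }\delta\le s\le1+\delta,
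\]
and also \([y-\rho u,y+\rho u]\subset U\).

Let \(s^*\) be the largest minimum point of the l.s.c. function \(\psi\) on \([-\rho,1+\delta]\). Then \(s^*<\delta\), and \(\psi>\psi(s^*)\) on \((s^*,s^*+1]\). If the pair is free, then \(y+s^*u\notin E(g)\), and (3.2) shows that the right limit of \(\psi\) at \(s^*\) also exceeds \(\psi(s^*)\). By lower semicontinuity, so does the infimum of \(\psi\) over \((s^*,s^*+1]\). This proves (3.7).

3. Since \(\rho\) may be arbitrarily small in step 2, the pairs \((y,u)\in S\) with \(y\notin N\) are dense in \(S\). Hence each closed set \(S\cap(N_j\times Y)\) is nowhere dense in \(S\). By (3.2) and (3.6), the rest of \(S\) is covered by the relatively closed sets
\[
S_{\alpha\beta}=\{(y,u)\in S:d^-(y,u)\le\alpha,\ d^+(y,u)\ge\beta\},\qquad \alpha<\beta\text{ rational}.
\]
By Baire's theorem there are \(\alpha<\beta\) and an open set \(O\subset U\times Y\) such that
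\[
\emptyset\ne S\cap O\subset S_{\alpha\beta}.
\]
Take \((y_0,u_0)\in S_0\cap O\) and \(\lambda=(\alpha+\beta)/2\). Choose \(\rho\in(0,1)\) and balls \(V,W\) about \(y_0,u_0\) so that \((y+su,u)\in O\) whenever \(y\in V\), \(u\in W\), \(|s|\le\rho\). Then shrink \(V\) and \(W\) so that step 2 applies to every free pair in \(V\times W\).

4. Let \((z,u)\in V\times W\) satisfy (3.3). Take free pairs \((y_k,u_k)\to(z,u)\), and let \(s_k\) be the numbers given by (3.7). We may assume that \(s_k\to s\). The pairs \((y_k+s_ku_k,u_k)\) belong to \(S_{\alpha\beta}\), so
\[
d^-(z+su,u)\le\alpha,\qquad d^+(z+su,u)\ge\beta.
\]
In view of (3.1) and (3.3), this forces \(s=0\), which gives (3.4).

For \(0\le t\le\rho\), the second part of (3.7) implies
\[
d^+(y_k-tu_k,u_k)+ct\ge d^-(y_k+s_ku_k,u_k)-cs_k.
\]
In the limit, \(d^+(z-tu,u)+ct\ge d^-(z,u)\). Therefore
\[
r(z,-u,t)=\int_0^t\bigl[d^-(z,u)-d^+(z-\tau u,u)\bigr]\,d\tau\le ct^2/2.\qquad∎
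\]

**Proof of the Theorem.** In case (a) the existence of a plate is clear. So we assume that \(g\) is not affine on \(U\) and apply the lemma.

1. *The hypersurface.* Let \(\Gamma\) be the set of \(z\in V\) such that \((z,u_0)\) satisfies (3.3). By (3.4) it consists of corners. For fixed \(z\in V\), the set of \(u\in W\) satisfying (3.3) is closed in \(W\), and by (3.4) it is also open. Since \(W\) is connected, (3.4) and (3.5) hold on all of \(\Gamma\times W\). It follows from (3.1) and (3.4) that
\[
z'-z\notin tW\quad\text{for all }z,z'\in\Gamma,\ t>0.\tag{3.8}
\]

Let \(H\) be a closed complement of \(\mathbb Ru_0\), and choose \(\delta>0\) with \(y_0\pm\delta u_0\in V\). By (3.1), (3.4) and semicontinuity, there is an open ball \(B\subset H\) about zero such that, for \(x\in B\), the points \(y_0+x\pm\delta u_0\) lie in \(V\) and
\[
d^+(y_0+x-\delta u_0,u_0)<\lambda<d^-(y_0+x+\delta u_0,u_0).
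\]
So there is a \(\gamma(x)\in(-\delta,\delta)\) for which
\[
z(x)=y_0+x+\gamma(x)u_0\in\Gamma.
\]
By (3.8), \(\gamma(x)\) is unique, and \(\gamma\) is Lipschitz with constant at most the reciprocal of the radius of \(W\).

2. *The left gradient is Lipschitz along it.* Consider a chord \(\{x_0+\tau e:\tau\in I\}\) of \(B\), where \(e\ne0\) and \(I\) is an open interval, and write \(z(\tau)\) for \(z(x_0+\tau e)\). In this step and the next we restrict \(g\) to the plane
\[
P=y_0+x_0+\operatorname{span}\{e,u_0\},
\]
which we give a Euclidean structure. The convex set \(W'=W\cap\operatorname{span}\{e,u_0\}\) contains a closed disc about \(u_0\), of radius \(2\eta\), say.

Subdifferentials at distinct points have disjoint interiors. So for all but countably many \(\tau\), the subdifferential of \(g|_P\) at \(z(\tau)\) is a segment \([p(\tau),q(\tau)]\). By (3.4), \(\langle q(\tau)-p(\tau),u\rangle\) does not vanish on \(W'\), and we name the endpoints so that it is positive. Then \(d^-(z(\tau),u)=\langle p(\tau),u\rangle\) on \(W'\). By (3.5), the affine minorant
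\[
\ell_\tau(y)=g(z(\tau))+\langle p(\tau),y-z(\tau)\rangle
\]
satisfies
\[
0\le g-\ell_\tau\le ct^2\quad\text{on }z(\tau)-tW',\qquad 0\le t\le\rho.\tag{3.9}
\]

Take two such values \(\tau\ne\tau'\) with \(t:=|z(\tau)-z(\tau')|/\eta\le\rho\). The disc of radius \(\eta t\) about \(z(\tau)-tu_0\) lies in both \(z(\tau)-tW'\) and \(z(\tau')-tW'\). On this disc \(|\ell_\tau-\ell_{\tau'}|\le ct^2\), whence
\[
|p(\tau)-p(\tau')|\le c\eta^{-2}|z(\tau)-z(\tau')|.
\]
Thus \(p\) extends to a Lipschitz function on \(I\). By continuity, \(p(\tau)\) is a subgradient at \(z(\tau)\), and (3.9) holds, for every \(\tau\in I\).

3. *The left gradient is constant.* Put \(\phi(\tau)=g(z(\tau))\). If \(y^*\) is any subgradient at \(z(\tau)\), then \(\phi(\cdot)-\langle y^*,z(\cdot)-z(\tau)\rangle\) has a minimum at \(\tau\). So wherever \(\phi\) and \(z\) are differentiable,
\[
\phi'(\tau)=\langle p(\tau),z'(\tau)\rangle=g'(z(\tau);z'(\tau)).\tag{3.10}
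\]
Almost every \(\tau\) is a point of differentiability of \(\phi,z,p\), is a Lebesgue point of \(z'\), and satisfies \(z(\tau)\notin N\). The last assertion holds because \(\tau\) is an affine function of \(z(\tau)\).

Fix such a point, take it to be \(\tau=0\), and put \(\xi=z'(0)\), \(\pi=p'(0)\). By (3.10),
\[
\phi(\tau)-\ell_0(z(\tau))=\int_0^\tau\langle p(s)-p(0),z'(s)\rangle\,ds
=\tfrac12\tau^2\langle\pi,\xi\rangle+o(\tau^2).
\]
We also have the identity
\[
\ell_\tau(y)-\ell_0(y)=\phi(\tau)-\ell_0(z(\tau))+\langle p(\tau)-p(0),y-z(\tau)\rangle.
\]
Since \(g\ge\ell_\tau\), it follows that for each vector \(v\) parallel to \(P\), as \(\tau\to0\) from either side,
\[
(g-\ell_0)(z(0)+\tau v)\ge\tau^2\langle\pi,v-\tfrac12\xi\rangle+o(\tau^2).\tag{3.11}
\]

Taking \(v=0\) gives \(\langle\pi,\xi\rangle\ge0\). For \(v=\xi\) and \(\tau>0\), the left side of (3.11) equals \(r(z(0),\xi,\tau)\), by (3.10). Since \(z(0)\notin E(g)\), we conclude that \(\langle\pi,\xi\rangle=0\).

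Now take \(v=\pm\theta u\), with \(u\in W'\) and \(\theta>0\), and give \(\tau\) the opposite sign. Comparing (3.11) with (3.9), we obtain
\[
\pm\theta\langle\pi,u\rangle\le c\theta^2.
\]
Letting \(\theta\to0\) shows that \(\pi\) vanishes on \(W'\), so \(\pi=0\).

Thus \(p'=0\) almost everywhere, and \(p\) is constant. By (3.10), \(\ell_\tau\) does not depend on \(\tau\). By (3.9), its slope along \(u_0\) equals \(d^-(z(\tau),u_0)\) for every \(\tau\in I\).

4. *Conclusion.* As the chord was arbitrary, \(b=d^-(z(x),u_0)\) is independent of \(x\in B\), and
\[
m(x)=g(z(x))-b\gamma(x)
\]
is affine on every chord of \(B\), hence on \(B\). On the cylinder \(y_0+B+\mathbb Ru_0\) define
\[
\ell(y_0+x+su_0)=m(x)+bs.
\]
This affine function supports \(g\) at \(z(x)\) along each line of the cylinder parallel to \(u_0\). So \(\ell\le g\) on the cylinder, with equality on \(z(B)\). By convexity, \(g=\ell\) on \(G=\operatorname{conv}z(B)\subset U\). This proves (b).

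If \(\gamma\) is affine, then \(G\) is a plate. Otherwise, let \(\gamma_-(x)\) and \(\gamma_+(x)\) be the infimum and supremum of \(\{s:y_0+x+su_0\in G\}\). These functions are bounded on \(B\) and are convex and concave respectively, so they are continuous. They differ at some point, since \(\gamma\) is not affine. Hence \(G\) has nonempty interior and again contains a plate. ∎

## 4. AN APPLICATION: THE SIZE OF THE SET \(E(g)\)

Now let \(Y=\mathbb R^n\). We write \(\dim_H\) and \(\dim_P\) for Hausdorff and packing dimension. Recall that \(\dim_PM\) is the infimum of the \(s\) such that \(M\) is covered by countably many bounded sets of upper box dimension at most \(s\). These sets may be taken closed [12, Chapter 5]. We use two classical facts.

(i) For a finite convex function on \(\mathbb R^n\), the set \(\{y:\dim\partial g(y)\ge k\}\) has \(\sigma\)-finite \(\mathcal H^{n-k}\)-measure [2].

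(ii) If \(L\) is a two-dimensional subspace and \(s\in\{0,1,2\}\), then for every \(M\subset\mathbb R^n\)
\[
\int^*_{L^\perp}\mathcal H^s(M\cap(x+L))\,dx\le C_n\mathcal H^{s+n-2}(M),
\]
where the star denotes the upper integral [12, Theorem 7.7].

**THEOREM 2.** *Let \(g\) be a finite convex function on \(\mathbb R^n\), \(n\ge2\), and let \(U\) be a nonempty open set containing no plate of \(g\). Then*

(a) *\(E(g)\cap U\) cannot be covered by countably many closed \(\mathcal H^{n-1}\)-null sets;*

(b) *\(E(g)\cap U\) does not have \(\sigma\)-finite \(\mathcal H^{n-2}\)-measure.*

*In particular,*
\[
\dim_P(E(g)\cap U)\ge n-1,\qquad \dim_H(E(g)\cap U)\ge n-2.
\]

**Proof.** 1. We may assume that \(U\) is a ball. For a two-dimensional subspace \(L\), let \(Z_L\) be the set of \(z\in U\) such that \(g\) is affine on some nondegenerate segment \([z,z']\subset z+L\). The set of pairs \((z,L)\) with \(z\in Z_L\) is an \(F_\sigma\), as one sees by prescribing the length \(1/k\) of the segment.

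Suppose \(z\in U\) and \(\partial g(z)=[p,q]\), where \(p=q\) is allowed. If \(g\) is affine on \([z,z']\subset U\), then \(g(z')=g(z)+g'(z;z'-z)\). So \(z'\) lies in one of the two convex sets
\[
\{y\in U:g(y)=g(z)+\langle p,y-z\rangle\},\qquad
\{y\in U:g(y)=g(z)+\langle q,y-z\rangle\}.
\]
Both contain \(z\), and both have dimension at most \(n-2\), since there are no plates. For almost every \(L\), with respect to the invariant measure on the Grassmannian, they meet \(z+L\) only at \(z\). Hence \(z\notin Z_L\) for almost every \(L\).

Let \(J\) be the set of corners in \(U\). By (i), \(\mathcal H^{n-1}\) is \(\sigma\)-finite on \(J\), and \(\dim\partial g\le1\) outside an \(\mathcal H^{n-1}\)-null set. Fubini's theorem now gives an \(L\) such that
\[
\mathcal H^n(Z_L)=0,\qquad \mathcal H^{n-1}(Z_L\cap J)=0.
\]
By (ii), almost every plane \(P\) parallel to \(L\) satisfies
\[
\mathcal H^2(Z_L\cap P)=0,\qquad \mathcal H^1(Z_L\cap J\cap P)=0.\tag{4.1}
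\]

2. If (a) fails, then by (ii) the set \(E(g)\cap U\cap P\) is covered by countably many closed \(\mathcal H^1\)-null sets for almost every such \(P\). The same is true if (b) fails, for then almost all these sections are countable.

Choose a plane \(P\) which has this property, satisfies (4.1), and meets \(U\). By Proposition 1, \(E(g|_P)\subset E(g)\), so \(g|_P\) satisfies (A2) on \(U\cap P\). Alternative (a) of Theorem 1 gives \(U\cap P\subset Z_L\). Alternative (b) gives an arc contained in \(Z_L\cap J\cap P\). Both contradict (4.1). ∎

Neither dimension bound can be raised, even under strict convexity.

**THEOREM 3.** *For every \(n\ge2\) there is a finite strictly convex function \(g\) on \(\mathbb R^n\) with*
\[
\dim_HE(g)=n-2,\qquad \dim_PE(g)=n-1.
\]

**Proof.** 1. Put \(\rho_k=2^{-k^2}\), and let \(\varphi_k\) be the piecewise linear interpolant of \(s^2\) with nodes \(2^{-k}\mathbb Z\). Define
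\[
\varphi=\sum_{k\ge1}\rho_k^2\varphi_k,\qquad g(y)=\sum_{i=1}^n\varphi(y_i).
\]
The function \(\varphi\) has a corner at every dyadic rational, so \(\varphi\) and \(g\) are strictly convex. By Theorem 2, only the upper bounds need proof. Put
\[
I_k(y)=\{i:0<\operatorname{dist}(y_i,2^{-k}\mathbb Z)\le\rho_k\}.
\]
If \(I_k(y)=\emptyset\) and \(|u|=1\), the terms of \(g\) coming from \(\varphi_1,\dots,\varphi_k\) are affine on \([y,y+\rho_ku]\). The sum of the other terms has Lipschitz constant \(O(\rho_k^2)\) on the unit ball about \(y\). Thus \(r(y,u,\rho_k)=O(\rho_k^3)\) for such \(k\), and
\[
y\in E(g)\quad\Longrightarrow\quad I_k(y)\ne\emptyset\ \text{ for all large }k.\tag{4.2}
\]

2. Fix a bounded cube \(Q\). By (4.2), \(E(g)\cap Q\) is covered by the sets
\[
M_m=\{y\in Q:I_k(y)\ne\emptyset\text{ for all }k\ge m\}.
\]
Let \(k\ge m\) and \(\rho_{k+1}\le\delta<\rho_k\). Then \(M_m\) lies within distance \(\delta\) of a union of \(O(2^k)\) hyperplanes, so it is covered by \(O(2^k\delta^{1-n})\) balls of radius \(\delta\). Since \(2^k\le\delta^{-1/k}\), the upper box dimension of \(M_m\) is at most \(n-1\). This gives the bound for \(\dim_P\).

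3. No index \(i\) belongs to \(I_k(y)\) for all large \(k\). Otherwise the points \(a_k\in2^{-k}\mathbb Z\) nearest to \(y_i\) would eventually satisfy
\[
|a_k-a_{k+1}|\le2\rho_k<2^{-k-1}.
\]
They would then be eventually constant, hence equal to \(y_i\), which the definition of \(I_k(y)\) excludes.

So for \(y\in E(g)\cap Q\) there are infinitely many \(k\) for which one can find \(i\in I_k(y)\) and \(j\in I_{k+1}(y)\) with \(i\ne j\). For such \(k\), two coordinates of \(y\) lie within \(\rho_k\) of \(2^{-k-1}\mathbb Z\). The points of \(Q\) with this property are covered by \(O(4^k\rho_k^{2-n})\) balls of radius \(\rho_k\). For every \(\varepsilon>0\) the series \(\sum4^k\rho_k^\varepsilon\) converges, and therefore \(\mathcal H^{n-2+\varepsilon}(E(g)\cap Q)=0\). ∎

*Remark.* For \(n=1\), (4.2) and the beginning of step 3 show that \(E(\varphi)=\emptyset\). This elementary example explains the restriction \(\dim Y\ge2\) in Corollary 1.

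## 5. SHARPNESS OF THE MAIN THEOREM

A polyhedral function is locally affine on a dense open set. The next theorem shows that a function obeying the polyhedral formula need not be affine on any segment through a typical point.

**THEOREM 4.** *For every \(n\ge1\) there is a Lipschitz convex function \(g\) on \(\mathbb R^n\) such that \(E(g)=\emptyset\), while every nondegenerate segment on which \(g\) is affine lies in a member of a fixed countable family of hyperplanes. In particular, \((y,g(y))\) is an exposed point of the epigraph for almost every \(y\).*

**Proof.** We construct a sublinear function on \(\mathbb R^d\), \(d=n+1\), and restrict it to the hyperplane \(\{y_d=1\}\). The construction iterates the standard stellar subdivision of a fan (see [6]). Its essential feature is that cones of lower dimension are never subdivided.

1. *The construction.* Let \(\Sigma_0\) consist of the coordinate orthants, generated by the vectors \(\pm e_i\), and of their faces. To obtain \(\Sigma_{k+1}\), take each \(d\)-dimensional cone of \(\Sigma_k\), with generators \(v_1,\dots,v_d\), and divide it into \(d\) cones by substituting \((v_1+\dots+v_d)/d\) for one of the generators. Include all faces of the new cones.

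Any two cones of \(\Sigma_k\) meet in a common face. Every cone of \(\Sigma_k\) of dimension less than \(d\) belongs to \(\Sigma_{k+1}\). We call such cones *thin*.

There are sublinear functions \(g_k\) whose maximal domains of linearity are the \(d\)-dimensional cones of \(\Sigma_k\). Start with \(g_0=\|\cdot\|_1\). On each \(d\)-dimensional cone of \(\Sigma_k\) put \(b_k(\sum t_iv_i)=\min t_i\), and set
\[
g_{k+1}=g_k-\varepsilon_kb_k,\qquad\varepsilon_k>0.
\]
This function is continuous, and linear on each cone of \(\Sigma_{k+1}\). Its slope has a positive jump across each new \((d-1)\)-dimensional cone. If \(\varepsilon_k\) is small, the jumps across the old ones remain positive, so \(g_{k+1}\) is as required. In particular, a segment on which \(g_k\) is affine lies in a single cone of \(\Sigma_k\).

By Hoffman's error bound for linear inequalities [7], there are constants \(C_k\ge1\) such that
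\[
\operatorname{dist}(y,\sigma\cap\tau)\le C_k\max\{\operatorname{dist}(y,\sigma),\operatorname{dist}(y,\tau)\}
\quad\text{for }y\in\mathbb R^d,\ \sigma,\tau\in\Sigma_k.\tag{5.1}
\]
Choose positive numbers \(\rho_k\to0\) with \(C_{k+1}\rho_k\le\rho_{k-1}\). Then choose \(c_k>0\) so small that \(\sum_{j>k}c_jg_j\) has Lipschitz constant at most \(\rho_k^2\) for every \(k\). Put \(g=\sum_kc_kg_k\).

2. *The set \(E(g)\) is empty.* Fix \(y\) and a unit vector \(u\). If \([y,y+\rho_ku]\) lies in one cone of \(\Sigma_k\), then \(r(y,u,\rho_k)\le2\rho_k^3\). It suffices to show that this happens for infinitely many \(k\).

Suppose it fails for all large \(k\). Let \(t_k\in(0,\rho_k)\) be the largest \(t\) for which \([y,y+tu]\) lies in one cone of \(\Sigma_k\). Let \(\sigma_k\in\Sigma_k\) contain \(y+t_ku\) in its relative interior. Then \(y\notin\sigma_k\), for otherwise the segment could be prolonged within \(\sigma_k\). So \(\sigma_k\) is a proper face of a cone containing \([y,y+t_ku]\). Thus \(\sigma_k\) is thin and
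\[
0<\operatorname{dist}(y,\sigma_k)\le\rho_k.\tag{5.2}
\]

For large \(j\le k\), put \(\tau_{jk}=\sigma_j\cap\dots\cap\sigma_k\). We show by downward induction on \(j\) that \(\tau_{jk}\) is a face of \(\sigma_j\) and
\[
\operatorname{dist}(y,\tau_{jk})\le\rho_{j-1}.\tag{5.3}
\]
This is clear for \(j=k\). For \(j<k\), both \(\sigma_j\) and \(\tau_{j+1,k}\) belong to \(\Sigma_{j+1}\), so \(\tau_{jk}\) is a face of each. By (5.1), its distance from \(y\) is at most \(C_{j+1}\rho_j\le\rho_{j-1}\).

For fixed \(j\), the decreasing sequence of faces \(\tau_{jk}\) becomes constant, equal to \(\tau_j\), say. Each \(\tau_j\) is a face of \(\tau_{j+1}\), and the dimensions are bounded, so \(\tau_j\) is a single cone \(\tau\) for all large \(j\). By (5.3), \(y\in\tau\subset\sigma_j\), contrary to (5.2).

Hence \(\kappa\equiv0\). By Proposition 1, \(E(g)=\emptyset\), and the same holds for the restriction of \(g\) to \(\{y_d=1\}\).

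3. *Segments of affinity.* Let \(g\) be affine on a nondegenerate segment \(I\subset\{y_d=1\}\). We claim that \(I\) lies in a thin cone of some \(\Sigma_k\).

Suppose not. Every \(g_k\) is affine on \(I\), so \(I\) lies in a unique \(d\)-dimensional cone of \(\Sigma_k\). Let \(\Delta_k\) be the convex hull of its generators. These simplices are nested. Their intersection \(\Delta\) contains the radial projection of \(I\) onto the unit sphere of \(\|\cdot\|_1\), so it is not a single point. Call a point *permanent* if it is a vertex of \(\Delta_k\) for all large \(k\). One vertex is replaced at every step, so there are at most \(d-1\) permanent points.

Let \(\xi\) be a linear form which is not constant on \(\Delta\), with maximum \(M\) and minimum \(m<M\) there. Its maxima \(M_k\) over \(\Delta_k\) decrease to \(M\). At the barycenter of \(\Delta_k\) its value is at most
\[
\bigl((d-1)M_k+m\bigr)/d,
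\]
which is less than \(M\) for large \(k\). From then on, the nonempty finite sets of vertices of \(\Delta_k\) at which \(\xi\ge M\) form a decreasing sequence. Hence \(\xi\) attains its maximum over \(\Delta\) at a permanent point.

By the separation theorem, \(\Delta\) is the convex hull of the permanent points. They generate a thin cone containing \(I\), a contradiction.

There are countably many thin cones, and each meets \(\{y_d=1\}\) in a convex set of dimension at most \(n-1\). This gives the required family of hyperplanes. At a point outside their union, any supporting affine function touches the graph at that point only, which proves the last assertion. ∎

## REFERENCES

1. K. Adiprasito, Infinite curvature on typical convex surfaces, *Geom. Dedicata* **159** (2012), 267–275.
2. R. D. Anderson and V. L. Klee, Convex functions and upper semi-continuous collections, *Duke Math. J.* **19** (1952), 349–357.
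3. J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems," Springer, New York, 2000.
4. C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, *SIAM J. Optim.* **28** (2018), 2097–2130.
5. R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions, *Appl. Math. Optim.* **21** (1990), 265–287.
6. G. Ewald, "Combinatorial Convexity and Algebraic Geometry," Springer, New York, 1996.
7. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
8. A. Ioffe, Variational analysis of a composite function: A formula for the lower second order epi-derivative, *J. Math. Anal. Appl.* **160** (1991), 379–405.
9. H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems, *Math. Programming* **41** (1988), 73–96.
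10. A. Khintchine, Über eine Klasse linearer diophantischer Approximationen, *Rend. Circ. Mat. Palermo* **50** (1926), 170–195.
11. V. Klee, Some characterizations of convex polyhedra, *Acta Math.* **102** (1959), 79–107.
12. P. Mattila, "Geometry of Sets and Measures in Euclidean Spaces," Cambridge Univ. Press, Cambridge, 1995.
13. A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.* **374** (2021), 1711–1763.
14. R. T. Rockafellar, First- and second-order epi-differentiability in nonlinear programming, *Trans. Amer. Math. Soc.* **307** (1988), 75–108.
15. G. Wachsmuth, No-gap second-order conditions under \(n\)-polyhedric constraints and finitely many nonlinear constraints, arXiv:1902.07750, 2019.
16. T. Zamfirescu, Curvature properties of typical convex surfaces, *Pacific J. Math.* **131** (1988), 191–207.
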